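# Certifying Well-Conditioned Task and Motion Plans of Any Length from Samples of Individual Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling-based task and motion planners satisfy equality constraints by composing conditional samplers, which requires the constraints of a plan to have an acyclic order. We replace this requirement by a bound $K$ on the condition number of the plan, so the constraints may form arbitrary cycles. We assume that the constraints are manifolds with a known curvature bound, that each has a sampler with known coverage, and that inequalities can be tested with a margin. Our planner samples each manifold separately and performs one finite search. It returns a plan skeleton and approximate values, and whenever it does so an exact plan lies nearby. It succeeds with high probability if some plan has condition number at most $K$ and clearance $\varepsilon$.

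For constraints of bounded arity, one version draws $\tilde O((K+\sqrt{K/\varepsilon})^m)$ samples from each $m$-dimensional constraint, whatever the plan length or the number of state variables. This is optimal up to a logarithmic factor, but the search is extremely large. A second version draws more samples and, for a fixed number of variables, runs in time polynomial in $K$ and $1/\varepsilon$, again for plans of any length. It rests on a theorem that a small finite automaton can certify the conditioning of arbitrarily long linear systems of bounded width.

## 1 Introduction

A manipulation plan must satisfy equations as well as inequalities. A gripper has to meet an object at a grasp, and two arms that carry a tray have to agree on where it is. Each equation confines a few plan parameters to a set of measure zero, which values drawn from the ambient space will miss.

Garrett et al. (2018) gave a general way around this difficulty. The user supplies a conditional sampler for each constraint, and the planner composes the samplers. This works when the constraints can be arranged in an acyclic *sampling network*. As those authors observe, it already fails for the equations $x+y=0$ and $x-y=1$. A user can merge these two equations into one sampler, but a system of coupled equations can be as long as the plan itself. This leaves a basic question: is access to each constraint separately enough to plan with their combinations, and how much access is needed?

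Permitting a small error in every equation does not answer the question. Errors accumulate along a plan, so for any positive tolerance a planner can move an immovable object by taking enough steps.

On the theoretical side, we show that acyclicity can be replaced by conditioning. A plan has condition number at most $K$ if, to first order, any errors of size $\eta$ in its equations can be repaired by moving each parameter at most $K\eta$. Suppose that the manifolds have a known curvature bound, the samplers have known coverage, and the inequalities can be tested with a margin. Then, for bounded arity, $\tilde O((K+\sqrt{K/\varepsilon})^m)$ samples from each $m$-dimensional constraint suffice to find and certify a plan whenever one with condition number $K$ and clearance $\varepsilon$ exists. The lower bound matches up to a logarithm, even for a planner that may also use conditional samplers.

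On the algorithmic side, we reduce the search over all plan lengths to one finite shortest-path problem. The difficulty is that conditioning is a property of the whole plan. Repairs may run backward in time, and one value, such as the grasp of a tool, may occur in arbitrarily many equations. We prove that an automaton with $(2wK)^{\mathrm{poly}(w)}$ states can nevertheless certify conditioning, with a loss of the same order. Here $w$ is the number of real parameters in one transition. The resulting planner is polynomial for fixed $w$ and singly exponential in $w$. It always halts, although planning in these systems is undecidable without a bound on $K$.

There are three main limitations. The optimal sample bound and the polynomial running time are attained by different versions of the planner. The equations of a plan must be independent, so redundant equations must be left out of the model. Finally, the output is a skeleton with approximate values that is guaranteed to have an exact solution nearby. We report no experiments.

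## 2 Related Work

Hauser and Latombe (2010) and Vega-Brown and Roy (2016) analyze multi-modal planners that are given samplers for the intersections of modes. Duong et al. (2026) prove asymptotic optimality for several robots using samplers for transition strata. Garrett et al. (2018) construct intersections from samplers for individual constraints, in the acyclic case, and prove probabilistic completeness. Garrett et al. (2020) extend that approach and show that its general planning problem is undecidable. Vega-Brown and Roy (2020) obtain a PSPACE bound under a controllability assumption. Tsao et al. (2020) bound the sample complexity of geometric roadmaps.

Coupled equations are usually handed to a local solver, as in logic-geometric programming (Toussaint 2015) or cyclic projection (Iyer et al. 2026). The closest planner to ours is iDb-A\* (Ortiz-Haro et al. 2023). It searches over sampled motions with bounded discontinuities and then tries to repair the result by optimization. The repair may fail, in which case the discontinuity bound is reduced. In our planner the search itself establishes that a repair exists.

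In verification, $\delta$-complete procedures (Gao et al. 2012) give positive answers about a relaxed problem. Reachability is decidable for systems whose answer is unchanged by small perturbations (Asarin and Bouajjani 2001), and quantitative versions of this assumption characterize PSPACE (Blanc and Bournez 2023; Blanc 2026). Our soundness guarantee does not assume that infeasibility survives perturbation. Example 3 is a system in which it does not.

Section 4 uses known ideas. The correction of an approximate solution is the iteration of Graves (1950), applied in the maximum norm as in computational shadowing (Coomes et al. 1995). Cucker and Smale (1999) combine a grid with a Newton test to decide polynomial feasibility at a cost governed by conditioning. Our estimates of tangent planes have the standard rates (Aamari and Levrard 2019).

Section 6 uses the shifting technique of Baker (1994), matrix stretching (Grcar 2012), the decay of inverses (Demko et al. 1984), and the clique decomposition of sparse positive semidefinite matrices (Agler et al. 1988). Aldroubi et al. (2008) and Tessera (2010) localize lower bounds for matrices and compare them across $\ell^p$ norms. Lemma 9 is a quantitative statement of that type. Their localization would require the equations involving any one value to lie close together in a space of bounded growth, which fails here. Lemmas 6–8 remove this obstacle. To our knowledge, these lemmas, the automaton of Theorem 2, and the planning guarantees of Theorem 3 are new.

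## 3 Factored Transition Systems

We write $|v|$ for the maximum norm of a vector, and $|v|_1$, $|v|_2$ for its $\ell^1$ and Euclidean norms. For a matrix, $\|A\|$ is the largest absolute row sum and $\|A\|_2$ is the spectral norm. The ball $B(y,r)$ is Euclidean and open.

The following model is that of Garrett et al. (2018), written in real coordinates.

**Definition 1.** A *factored transition system* $\mathcal S$ is a finite directed multigraph on a set $Q$ of discrete states, including an initial state and a different goal state. Each discrete state has a list of real *state variables*, which is empty for the initial and goal states.

An edge is called a *clause*. Its *parameters* are the state variables of its tail together with some *fresh* parameters. It designates distinct parameters as the state variables of its head. It carries a cost function and two kinds of constraints on lists $P$ of distinct parameters:

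- *equality constraints* $z_P\in M$, where $M$ is a manifold of positive codimension;
- *tests* $z_P\in U$, where $U$ is any set.

Fresh parameters represent controls and new state values. A variable that does not change is simply passed on, and needs no constraint. The first clause sets the initial values using zero-dimensional manifolds, and the last clause checks the goal.

The *width* $w\ge2$ bounds the number of parameters of a clause. The *arity* $d\le w$ bounds the length of $P$ in an equality constraint. As objects are added to a problem, $w$ grows but $d$ typically does not. Let $L$ be the number of distinct manifolds.

Every clause tests that its parameters lie in $[-R,R]$, where $R\ge1$. Every cost function is at least $1$ and is $1$-Lipschitz in the maximum norm. We discard clauses with more than $w$ scalar equations, since their equations cannot be independent.

**Definition 2.** A *skeleton* is a walk from the initial state to the goal state. Its edges are its *steps*. Each fresh parameter at each step creates one *plan parameter*, which is *live* for as long as it remains a parameter of the current clause. A *plan* is a skeleton with values $z$ for its plan parameters that satisfy all constraints. Its cost is the sum of the costs of its steps.

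### 3.1 Access to Constraints

We make three assumptions throughout. In the first two, $M\subseteq\mathbb R^k$ has dimension $m$, and $y$ ranges over $M\cap[-R-1,R+1]^k$.

1. **Curvature.** There is a map $g_y:B(y,1)\to\mathbb R^{k-m}$ whose zero set is $M\cap B(y,1)$. Its derivative is $1$-Lipschitz in the spectral norm and has orthonormal rows at $y$.
2. **Coverage.** A sampler returns independent points of $M$. For every $r\le1$, a sample lies in $B(y,r)$ with probability at least $\beta r^m$, where $\beta\in(0,1]$ is known.
3. **Margins.** Given $\varepsilon$ and a point, the oracle for a test $U$ accepts only if all points within $\varepsilon/2$ lie in $U$. It accepts whenever all points within $3\varepsilon/4$ lie in $U$. These distances use the maximum norm.

Every compact $C^2$ submanifold without boundary satisfies the first assumption after a change of units. The planner is not given the maps $g_y$ or any derivatives. Running times count oracle calls and arithmetic operations on reals, including square roots and rounding.

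### 3.2 Robust Feasibility

**Definition 3.** The *condition number* $\rho(A)$ of a matrix is the least $K$ such that every system $Av=r$ has a solution with $|v|\le K|r|$. It is infinite if $A$ does not have full row rank.

We will use three facts.

- **(F1)** $\rho(A)\le K$ if and only if $|\lambda|_1\le K|A^{\mathsf T}\lambda|_1$ for all $\lambda$.
- **(F2)** Suppose that every $r$ with $|r|\le1$ has a $v$ with $|v|\le K$ and $|Av-r|\le\frac12$. Then $\rho(A)\le2K$. In particular, $\rho(A+E)\le2\rho(A)$ if $\|E\|\rho(A)\le\frac12$.
- **(F3)** Deleting rows does not increase $\rho$, and $\rho(A)\le\|V\|\rho(AV)$.

For (F1), compare the support functions of the unit cube and of $\{Av:|v|\le K\}$. For (F2), repeatedly solve for the residual. Fact (F3) is immediate.

A *normal frame* at $y\in M$ is a matrix whose rows are an orthonormal basis of the normal space. The *Jacobian* $J(z)$ of a plan has a column for each plan parameter. For each occurrence of a constraint $z_P\in M$, it has a block of rows containing a normal frame at $z_P$ in the columns $P$. Changing the frames changes $\rho(J(z))$ by a factor of at most $\sqrt d$.

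**Definition 4.** A plan $z$ is *$(K,\varepsilon)$-robust* if $\rho(J(z))\le K$ for some choice of frames, and every $z'$ with $|z'-z|\le\varepsilon$ satisfies all of its tests. We take $K\ge1$ and $0<\varepsilon\le1$.

In a sampling network, each equality constraint has inputs $I$ and outputs $O$, and the projection of its manifold onto $I$ is a submersion. Each parameter is an output of at most one constraint. The constraints are ordered so that no input is an output of a later constraint.

**Proposition 1.** *If all equality constraints of a plan belong to a sampling network, then $\rho(J(z))$ is finite. Suppose further that each linearized constraint can be solved with $|v_O|\le\kappa\max(|r|,|v_I|)$, where $\kappa\ge1$, and that no directed path contains more than $k$ constraints. Then $\rho(J(z))\le\kappa^k$.*

*Proof.* The frame $N$ of a constraint has full row rank, so $Nv=r$ has a solution. By the submersion condition, adding a tangent vector gives this solution any prescribed input coordinates. Set the parameters that are never outputs to zero, and solve the constraints in order. The bound follows by induction on depth. ∎

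The pick-and-place networks of Garrett et al. have depth three: poses and grasps, then configurations, then trajectories. For a fixed $\kappa$, their condition number is therefore independent of the plan length and the number of objects. Their model also contains implied equations, such as requiring a pose to be stable a second time. These must be omitted here.

### 3.3 Examples

**Example 1.** The equations $x+y=0$ and $x-y=1$ have condition number $\sqrt2$.

**Example 2.** Prescribe $x_0$ and $x_T$, and require $x_{t-1}-3x_t+x_{t+1}=0$ for $0<t<T$. This system has width three. Considering a coordinate of largest magnitude shows that $\rho\le\sqrt{11}$ for every $T$.

The solution is unique, but every nonempty proper subset of the interior equations involves more unknowns than equations. A sampling network that starts from the prescribed ends must therefore merge all $T-1$ interior equations into one sampler.

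**Example 3.** Let the only action impose the manifold constraint $x'=x$, start at $x=0$, and test the goal $x>\frac12$. There is no plan. For every $\eta>0$, however, there is a sequence of $O(1/\eta)$ steps that reaches the goal and violates each equation by at most $\eta$.

## 4 Sampling-Based Certification

We first show that samples provide enough information to recognize an approximate plan that has an exact plan nearby. Throughout this section, $h>0$ is smaller than a suitable inverse polynomial in $d$.

### 4.1 Patches

**Definition 5.** A *patch* of an $m$-dimensional manifold $M\subseteq\mathbb R^k$ is a list of points $y_0,\dots,y_m\in M$ such that:

- $y_0\in[-R-1,R+1]^k$ and $|y_i-y_0|_2\le h$ for all $i$;
- all $m$ singular values of $Y=[y_1-y_0,\dots,y_m-y_0]$ are at least $h/4$.

Its *frame* $\hat N$ is a matrix with orthonormal rows whose kernel is the range of $Y$. If $m=0$, then $\hat N=I$.

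The planner can check these conditions directly on its samples.

**Lemma 1.** *There is $C_1=d^{O(1)}$ with the following property. For every patch there is a map $g$ on $B=B(y_0,4h)$, with zero set $M\cap B$, such that*
$$\|Dg(x)-\hat N\|\le C_1h,\qquad |g(x)-\hat N(x-y_0)|\le C_1h^2\qquad(x\in B).$$
*At every point of $M\cap B$, some normal frame $N$ satisfies $\|N-\hat N\|\le C_1h$.*

*Proof.* Let $N_0=Dg_{y_0}(y_0)$. Taylor's formula gives $|N_0(y_i-y_0)|_2\le h^2/2$, so $\|N_0Y\|_2\le\sqrt d\,h^2/2$. Let $\Pi=I-\hat N^{\mathsf T}\hat N$ be the projection onto the range of $Y$. The bound on the singular values gives $\|N_0\Pi\|_2\le e$, where $e=2\sqrt d\,h$.

We have $N_0=(N_0\hat N^{\mathsf T})\hat N+N_0\Pi$. The singular values of the square matrix $N_0\hat N^{\mathsf T}$ lie in $[1-e,1]$, so it is within $e$ of an orthogonal matrix $O$. Put $g=O^{\mathsf T}g_{y_0}$. Then $\|Dg-\hat N\|_2\le2e+4h$ on $B$. This gives the first estimate, and integration from $y_0$ gives the second.

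At a point of $M\cap B$, the matrix $(Dg\,Dg^{\mathsf T})^{-1/2}Dg$ is a normal frame within $d^{O(1)}h$ of $Dg$. ∎

Say that the samples *cover* $M$ if every $y\in M\cap[-R,R]^k$ has a patch of samples with $|y_0-y|_2\le h$.

**Lemma 2.** *Put $\pi=\beta\,(h/(80\sqrt d))^m$. With probability at least $1-\delta/L$, a set of*
$$n_M=\left\lceil\pi^{-1}\ln\frac{L}{\pi\delta}\right\rceil$$
*samples covers $M$.*

*Proof.* Let $\gamma=h/(20\sqrt d)$, and take a maximal $\gamma/2$-separated subset of $M\cap[-R-1,R+1]^k$. The balls of radius $\gamma/4$ around its points are disjoint, and each has probability at least $\pi$. There are thus at most $1/\pi$ of them. All are hit except with probability $\pi^{-1}e^{-\pi n_M}\le\delta/L$. In that event, every point of $M$ in the enlarged box is within $\gamma$ of a sample.

Fix $y\in M\cap[-R,R]^k$, let $N=Dg_y(y)$, and let $e_1,\dots,e_m$ be an orthonormal basis of $\ker N$. On the ball $|u|_2\le h^2$, the map
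$$u\mapsto u-g_y\big(y+\tfrac h2e_i+N^{\mathsf T}u\big)$$
is $h$-Lipschitz, and its value at $0$ has norm at most $h^2/8$. It therefore has a fixed point, which gives a point of $M$ within $h^2$ of $y+\frac h2e_i$.

Choose samples within $\gamma$ of $y$ and of these $m$ points. Their matrix $Y$ differs from $\frac h2[e_1,\dots,e_m]$ by at most $\sqrt d(2\gamma+h^2)\le h/4$ in spectral norm. They form the required patch. ∎

### 4.2 Sketches

**Definition 6.** A *sketch* consists of a skeleton, values $\hat z$ in the grid $h^2\mathbb Z\cap[-R,R]$, and a patch for each occurrence of an equality constraint $z_P\in M$. The oracles must accept all tests at $\hat z$, and each patch must satisfy
$$|\hat z_P-y_0|_2\le2h,\qquad|\hat N(\hat z_P-y_0)|\le(C_1+d)h^2 .$$
The Jacobian $\hat J$ of the sketch is assembled from the frames of its patches.

Given $\Lambda\ge1$, we set
$$h=\frac1{CH},\qquad H=\Lambda+\sqrt{\Lambda/\varepsilon},\tag{1}$$
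where $C=d^{O(1)}$ is sufficiently large.

**Lemma 3.** *If a sketch has $\rho(\hat J)\le\Lambda$, then its skeleton has an exact plan $z$ with $|z-\hat z|\le\varepsilon/2$.*

*Proof.* Stack the maps of Lemma 1 into one map $G$. It is defined on the box $|z-\hat z|\le h/\sqrt d$. On this box $\|DG-\hat J\|\le C_1h$, and $|G(\hat z)|\le C_2h^2$ with $C_2=2C_1+d$. By (1), for large $C$,
$$C_1h\Lambda\le\tfrac12,\qquad2C_2\Lambda h^2\le\min(h/\sqrt d,\ \varepsilon/2).$$

Start at $z^0=\hat z$. Choose $v^i$ with $\hat Jv^i=-G(z^i)$ and $|v^i|\le\Lambda|G(z^i)|$, and put $z^{i+1}=z^i+v^i$. While the iterates remain in the box,
$$|G(z^{i+1})|\le C_1h|v^i|\le\tfrac12|G(z^i)|.$$
Their total displacement is therefore at most $2C_2\Lambda h^2$. By induction they never leave the box, and they converge to a zero $z$ of $G$ within $\varepsilon/2$ of $\hat z$. The margin assumption shows that $z$ satisfies the tests. ∎

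A user who can evaluate the residuals $G$ can run this iteration to obtain $z$ to any precision.

**Lemma 4.** *Suppose that the samples cover every manifold and that $\Lambda\ge2\sqrt dK$. For every $(K,\varepsilon)$-robust plan $z$ there is a sketch with the same skeleton, $|\hat z-z|\le\varepsilon/4$, and $\rho(\hat J)\le2\sqrt dK$.*

*Proof.* Round $z$ toward zero to the grid. This moves it by at most $h^2\le\varepsilon/4$, so the oracles accept all tests. For each equality constraint choose a patch with $|y_0-z_P|_2\le h$. Lemma 1 gives $|\hat N(z_P-y_0)|\le C_1h^2$, and the conditions of Definition 6 follow.

Lemma 1 also gives $\|\hat J-J(z)\|\le C_1h$ for a suitable choice of frames. For these frames $\rho(J(z))\le\sqrt dK$. Now apply (F2). ∎

## 5 Algorithm

It remains to search for a well-conditioned sketch among sketches of all lengths.

**Definition 7.** A *matrix of width $w$* has each row assigned to a step and each column assigned an interval of steps during which it is *live*. Each step has at most $w$ rows and at most $w$ live columns. An entry can be nonzero only if its column is live at the step of its row. All entries have absolute value at most $1$.

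Such a matrix has $\|A\|\le w$, and every $\hat J$ is such a matrix. It can be read as a word. The letter for a step contains that step's rows, restricted to the live columns, and says which columns are born and which die there.

**Definition 8.** For $\Lambda\ge K\ge1$, a *$(K,\Lambda)$-verifier* is a nondeterministic finite automaton that reads these words, with transitions decided by arithmetic on the current letter. It accepts every matrix of width $w$ with $\rho\le K$, and only matrices with $\rho\le\Lambda$.

The planner takes a $(2\sqrt dK,\Lambda)$-verifier as an argument.

> **CERTIFY**$(\mathcal S,K,\varepsilon,\delta;\ \text{verifier})$
> 1. Set $h$ by (1).
> 2. Draw $n_M$ samples from each manifold $M$, and list all patches among them.
> 3. Create a node for each combination of a discrete state, grid values of its state variables, and a verifier state.
> 4. Create an edge for each clause, grid values of its parameters, choice of patches satisfying Definition 6, and verifier transition on the resulting letter. Give the edge the cost of the clause at those values.
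> 5. Return the sketch on a cheapest path from the initial node to an accepting goal node. If there is no such path, return **None**.

**Theorem 1.** *CERTIFY always halts. It draws*
$$n_M=O_d\!\left(\beta^{-1}H^m\log\frac{2LH}{\beta\delta}\right),\qquad H=\Lambda+\sqrt{\Lambda/\varepsilon},$$
*samples from each $m$-dimensional manifold, where $0<\delta\le\frac12$.*

*Every sketch that it returns is within $\varepsilon/2$ of an exact plan with the same skeleton. If a $(K,\varepsilon)$-robust plan exists, then with probability at least $1-\delta$ it returns a sketch. In that event the nearby exact plan costs at most $1+\varepsilon$ times the cost of any $(K,\varepsilon)$-robust plan.*

*Proof.* The graph is finite, and its accepting paths describe exactly the sketches whose Jacobians the verifier accepts. Soundness is therefore Lemma 3. By Lemma 2, all manifolds are covered with probability at least $1-\delta$. In that event Lemma 4 gives an accepting path for every robust plan $z^*$.

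Each step costs at least $1$ and its cost is $1$-Lipschitz. The path for $z^*$ thus costs at most $(1+\varepsilon/4)\operatorname{cost}(z^*)$. Passing from the cheapest sketch to its exact plan costs a further factor of at most $1+\varepsilon/2$. The product of these factors is at most $1+\varepsilon$. ∎

## 6 Discrete Search

We now construct verifiers. The first is nearly lossless and very large.

**Lemma 5.** *For every $w$ and $K$ there is a $(K,2K)$-verifier.*

*Proof.* Consider vectors $v$ whose entries are multiples of $1/(2w)$ in $[-K,K]$. For each vector $r$ of signs on the rows read so far, record the set of values on the live columns that extend to such a $v$ with $|Av-r|\le\frac12$ on those rows. The state is the collection of all these sets. There are finitely many possible states, and the next state is determined by the current state and letter. Accept if none of the sets is empty at the end.

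If $\rho(A)\le K$, rounding exact solutions toward zero shows that $A$ is accepted. If $A$ is accepted, convexity extends the approximate solutions from sign vectors to all $|r|\le1$. Then (F2) gives $\rho(A)\le2K$. ∎

The number of states here is triply exponential in $w$. To obtain a small verifier, we first make the columns sparse by column operations. We then replace the maximum norm by the Euclidean norm, for which there is a local certificate.

Call a quantity *moderate* if it is at most $(2wK)^{\mathrm{poly}(w)}$, with a bound that depends only on $w$ and $K$. Products of moderate quantities are moderate, as are their powers with exponent $\mathrm{poly}(w)$.

### 6.1 Locality

By (F1), poor conditioning is witnessed by a vector $\lambda$ for which $A^{\mathsf T}\lambda$ is small. The next lemma shows that a witness can be taken to involve few rows, however many rows share a column.

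**Lemma 6.** *Let $A$ have width $w$, with at most $k$ columns live at each step, and let $\ell\ge1$ be an integer. Every vector $\lambda$ is a finite sum of vectors $\lambda^i$, each supported on at most $(\ell+1)^k$ rows of the support of $\lambda$, such that*
$$\sum_i|\lambda^i|_1=|\lambda|_1,\qquad\sum_i|A^{\mathsf T}\lambda^i|_1\le|A^{\mathsf T}\lambda|_1+\frac{2kw}{\ell}|\lambda|_1 .$$

*Proof.* We use induction on $k$. If $k=0$, split $\lambda$ into its coordinates.

For $k\ge1$, divide the steps into consecutive *epochs*. If no column is live at the first unassigned step, that step is an epoch by itself. Otherwise take a column live there that dies last, call it the *spine*, and end the epoch when it dies. A column that outlasts an epoch is live at the start of the next, so it dies within that next epoch. Hence each column meets at most two epochs.

Cut after every $\ell$th epoch, using one of the $\ell$ possible offsets, and call the parts *windows*. Let $\lambda_\Omega$ be the restriction of $\lambda$ to a window $\Omega$. For a column that crosses a cut, its coordinate of $A^{\mathsf T}\lambda$ is $\alpha+\alpha'$, with $\alpha$ coming from the epoch before the cut and $\alpha'$ from the epoch after. Splitting raises its contribution to the norm by
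$$|\alpha|+|\alpha'|-|\alpha+\alpha'|\le2|\alpha|.$$
The total increase is at most $2w$ times the $\ell^1$ norm of $\lambda$ on the epochs that immediately precede cuts. Averaging over offsets gives an offset with
$$\sum_\Omega|A^{\mathsf T}\lambda_\Omega|_1\le|A^{\mathsf T}\lambda|_1+\frac{2w}{\ell}|\lambda|_1.\tag{2}$$

Fix a window with $\lambda_\Omega\ne0$ and delete its at most $\ell$ spines. At most $k-1$ columns remain live at each of its steps. Apply the induction hypothesis to the remaining matrix, and write the result as
$$\lambda_\Omega=\sum_i\mu_iu^i,\qquad\mu_i>0,\quad|u^i|_1=1 .$$
Because $\sum_i\mu_i=|\lambda_\Omega|_1$, the nonzero coordinates of every $u^i$ have the same signs as those of $\lambda_\Omega$.

We must now account for the spines. Consider all $x\ge0$ such that $\sum_ix_i=\sum_i\mu_i$ and such that $A^{\mathsf T}\sum_ix_iu^i$ agrees with $A^{\mathsf T}\lambda_\Omega$ on the spines. This is a bounded polytope containing $\mu$. It is defined by at most $\ell+1$ equations, so each vertex has at most $\ell+1$ nonzero coordinates. Write $\mu=\sum_j\theta_jx^j$ as a convex combination of vertices, and use the pieces
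$$\theta_j\sum_ix^j_iu^i .$$

These pieces sum to $\lambda_\Omega$, their $\ell^1$ norms add, and each has at most $(\ell+1)^k$ nonzero coordinates. On a spine, the $j$th piece contributes $\theta_j$ times the contribution of $\lambda_\Omega$, so there is no increase. On the other columns, the triangle inequality bounds their total contribution by that of the vectors $\mu_iu^i$. The increase within the window is therefore at most $2(k-1)w|\lambda_\Omega|_1/\ell$. Adding (2) completes the induction. ∎

Put $\ell=\lceil8w^2K\rceil$ and $s=(\ell+1)^w$. Both are moderate.

**Lemma 7.** *Let $A$ have width $w$ and $\rho(A)\le K$, and let $F$ be a set of $f$ columns. There is a set $S$ of at most $fs$ rows such that deleting both $F$ and $S$ leaves a matrix with $\rho\le4K$.*

*Proof.* Let $A'$ be $A$ without the columns $F$. Call a nonzero $\lambda$ *weak* if it has at most $s$ nonzero coordinates and $|A'^{\mathsf T}\lambda|_1\le|\lambda|_1/(2K)$.

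There cannot be $f+1$ weak vectors with disjoint supports. Otherwise some nonzero linear combination $\lambda$ of them would have $A^{\mathsf T}\lambda=0$ on $F$. Disjointness would then give $|A^{\mathsf T}\lambda|_1\le|\lambda|_1/(2K)$, contrary to (F1).

Let $S$ be the union of the supports of a maximal disjoint family of weak vectors. Suppose that $\lambda$ vanishes on $S$ and $|A'^{\mathsf T}\lambda|_1<|\lambda|_1/(4K)$. Lemma 6 splits it into pieces with
$$\sum_i|A'^{\mathsf T}\lambda^i|_1<\frac1{2K}\sum_i|\lambda^i|_1 .$$
One piece is weak and avoids $S$, contradicting maximality. Now apply (F1). ∎

### 6.2 Sparse Columns

Write $I_p$ for the interval during which column $p$ is live.

**Lemma 8.** *Let $A$ have width $w$ and $\rho(A)\le K$. There is a square matrix $V$, with entries of absolute value at most $4K$, such that:*

1. *$V_{qp}=0$ unless $I_q\subseteq I_p$;*
2. *every column of $B=AV$ has at most $\Delta=2ws$ nonzero entries;*
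3. *$\rho(B)\le K(4wK)^w$.*

*Proof.* Fix a column $p$, and keep only the rows whose steps lie in $I_p$. Let $F$ consist of the columns $q$ for which $I_q$ meets $I_p$ but is not a proper subset of it. Each is live at an endpoint of $I_p$, so there are at most $2w$ of them.

Apply Lemma 7, and solve the remaining system with right-hand side $-Ae_p$. This gives a vector $u^p$ with $|u^p|\le4K$, supported on columns with $I_q\subsetneq I_p$. The vector $A(e_p+u^p)$ vanishes on all but $\Delta$ of the retained rows. It also vanishes on every row outside $I_p$.

Let $U$ have columns $u^p$, and put $V=I+U$. The first two claims follow. Intervals that contain a given interval share a step, so each row of $U$ has at most $w-1$ nonzero entries. For the same reason there is no chain of $w+1$ strictly nested intervals, and hence $U^w=0$. Therefore
$$\|V^{-1}\|\le\sum_{i<w}\|U\|^i\le(4wK)^w,$$
which proves the third claim. ∎

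The matrix $B$ has the same steps and live intervals as $A$, and its entries have absolute value at most $4wK$. We can *stretch* any matrix with these two properties as follows.

Suppose column $p$ has nonzero entries in rows $j_1,\dots,j_k$, in order. Replace it by copies $p_1,\dots,p_k$, and move its entry in row $j_i$ to column $p_i$. For each $i<k$, add a *link row* $v_{p_{i+1}}-v_{p_i}$ at the step of $j_{i+1}$. Copy $p_i$ is live from the step of $j_i$ through that of $j_{i+1}$. The last copy is live until $p$ dies.

Call the result $D$. Setting the right-hand sides of the link rows to zero shows that
$$\rho(B)\le\rho(D).\tag{3}$$
Conversely, suppose the columns of $B$ have at most $\Delta$ nonzero entries. Satisfy the link rows first, using values of magnitude at most $\Delta|r|$. Then correct the other rows by a vector that is constant on the copies of each column. This gives
$$\rho(D)\le\Delta+\rho(B)(1+4w^2K\Delta).\tag{4}$$

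Each row of $D$ has at most $w$ nonzero entries, and each column has at most three. Hence $\|D\|\le4w^2K$ and $\|D^{\mathsf T}\|\le12wK$, and
$$\Sigma:=DD^{\mathsf T}\preceq bI,\qquad b=48w^3K^2 .$$

A row is *active* from its own step through the last step at which a column in its support is live. A zero row is active only at its own step. At most $w(w+1)$ copies are live at once, so at most $W=6w^2$ rows are active at once.

Join two rows when their supports share a column, and let $\operatorname{dist}$ be the distance in this graph. The degree is at most $2w$. Adjacent rows are both active at the later of their two steps.

### 6.3 Euclidean Certificates

We first bound the growth of the graph. Every ball of integer radius $\tau$ contains at most
$$\big((2\tau+1)(2w+1)\big)^W\tag{5}$$
rows. To see this, take a breadth-first tree of the ball. In any subtree, consider the path from a row that becomes active first to a row that ceases to be active last. It has at most $2\tau+1$ vertices, and their intervals of activity cover those of the whole subtree. Removing it leaves at most $2w(2\tau+1)$ subtrees and lowers by one the maximum number of simultaneously active rows. Induction gives (5).

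Since $(\tau+1)^W\le W!\binom{\tau+W}{W}$, it follows that for $0<\theta\le\frac12$,
$$\sum_j(1-\theta)^{\operatorname{dist}(i,j)}\le\Phi(\theta):=(4w+2)^W\,W!\,\theta^{-W-1}.\tag{6}$$
Terms at infinite distance are zero. The bound $\Phi(\theta)$ is moderate whenever $1/\theta$ is.

**Lemma 9.** *Let $D$ be a stretched matrix.*

1. *For each moderate $K_2\ge1$ there is $a>0$, with $1/a$ a moderate integer, such that $\rho(D)\le K_2$ implies $\Sigma\succeq3aI$.*
2. *If $\Sigma\succeq aI$ and $0<a\le1$, then $\rho(D)\le\Lambda_0:=12wK\,\Phi(a/b)/a$.*

*Proof.* For the first claim, put $\theta=1/(16w^2KK_2)$. Fix a row $i$, and let $\omega_j=(1-\theta)^{\operatorname{dist}(i,j)}$. For each column $c$, choose a row $j(c)$ in its support. Every row $j$ in that support satisfies $|\omega_j-\omega_{j(c)}|\le2\theta\omega_j$.

Apply (F1) to the vector with coordinates $\omega_j\lambda_j$:
$$\sum_j\omega_j|\lambda_j|\le K_2\sum_c\omega_{j(c)}|(D^{\mathsf T}\lambda)_c|+2\theta K_2\|D\|\sum_j\omega_j|\lambda_j| .$$
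The last coefficient is at most $\frac12$. Since $\omega_i=1$, we obtain
$$|\lambda_i|\le2K_2\sum_c(1-\theta)^{\operatorname{dist}(i,j(c))}|(D^{\mathsf T}\lambda)_c| .$$
By (6), this kernel has row sums at most $w\Phi(\theta)$ and column sums at most $\Phi(\theta)$. The Schur test gives
$$|\lambda|_2\le2K_2\sqrt w\,\Phi(\theta)\,|D^{\mathsf T}\lambda|_2,$$
which proves the first claim.

For the second, expand
$$\Sigma^{-1}=b^{-1}\sum_{k\ge0}(I-\Sigma/b)^k .$$
Terms with $k<\operatorname{dist}(i,j)$ vanish in position $(i,j)$. Hence $|(\Sigma^{-1})_{ij}|\le a^{-1}(1-a/b)^{\operatorname{dist}(i,j)}$. By (6), the right inverse $D^{\mathsf T}\Sigma^{-1}$ has norm at most $\Lambda_0$. ∎

An automaton could try to check $\Sigma\succeq aI$ by Gaussian elimination. But a row may remain active for arbitrarily many steps, and rounding errors could accumulate on it. The next lemma provides an exact certificate on a fixed grid.

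**Lemma 10.** *Let $1/a$ and $1/\eta$ be moderate integers. There is $\xi>0$, with $1/\xi$ a moderate integer, for which the following holds. If a stretched matrix $D$ has entries in $\eta\mathbb Z$ and $\Sigma\succeq3aI$, then*
$$\Sigma-aI=\sum_t\Sigma_t,$$
*where each $\Sigma_t$ is positive semidefinite, has entries in $\xi\mathbb Z$, and is supported on the rows active at step $t$.*

*Proof.* Put $X=\Sigma-2aI$ and $\theta=a/b$, so that $aI\preceq X\preceq bI$. Perform symmetric Gaussian elimination on $X$, ordering the rows by their last active step.

Throughout the elimination, nonzero off-diagonal entries join only rows whose intervals of activity intersect. Indeed, when row $i$ is eliminated, all of its remaining neighbors are active at its last active step. Any new nonzero entry joins two of these neighbors. We obtain
$$X=\sum_iX^i,\qquad X^i=\sigma\sigma^{\mathsf T}/\sigma_i,$$
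where $\sigma$ is column $i$ of the current Schur complement. It is supported on rows active at the last active step of $i$, and $\sigma_i\ge a$.

If $E$ is the set of rows already eliminated, then $\sigma_j=X_{ji}-X_{jE}X_{EE}^{-1}X_{Ei}$. Expand $X_{EE}^{-1}$ as in Lemma 9. The $k$th term contributes at most $b(1-\theta)^k$, and it vanishes if $k+2<\operatorname{dist}(i,j)$. Together with $|\sigma_j|\le b$, this gives
$$|\sigma_j|\le\frac{4b}{\theta}(1-\theta)^{\operatorname{dist}(i,j)} .$$
Consequently, with $c_0=16b^2/(a\theta^2)$,
$$|X^i_{jk}|\le c_0(1-\theta)^{\operatorname{dist}(i,j)+\operatorname{dist}(i,k)} .$$

Restrict each $X^i$ to the rows and columns within distance $\tau$ of $i$. This preserves positive semidefiniteness. A discarded entry in position $(j,k)$ has magnitude at most $c_0(1-\theta/2)^{\tau+\operatorname{dist}(i,j)}$. The total discarded from any row, over all $i$, is therefore at most
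$$Wc_0\,\Phi(\theta/2)\,(1-\theta/2)^\tau .$$
A moderate $\tau$ makes this at most $a/2$.

Next round each restricted matrix entrywise toward zero to $\xi\mathbb Z$, and add $W\xi$ to the diagonal on its at most $W$ supporting rows. The result $Y^i$ is positive semidefinite. Each affected row changes by at most $2W\xi$ in absolute sum. By (5), a given row is affected by only moderately many $i$. We can thus choose a moderate integer $1/\xi$, divisible by $1/a$ and $1/\eta^2$, that makes the total change in each row at most $a/2$.

The remainder $Z=X-\sum_iY^i$ is symmetric, has entries in $\xi\mathbb Z$, and satisfies $\|Z\|\le a$. So $Z+aI$ is diagonally dominant. It is the sum of a nonnegative diagonal matrix and matrices
$$|Z_{jk}|\,(e_j\pm e_k)(e_j\pm e_k)^{\mathsf T},$$
in each of which $j$ and $k$ are simultaneously active. Finally,
$$\Sigma-aI=\sum_iY^i+(Z+aI).$$
Assign each summand to a step at which all of its rows are active. ∎

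### 6.4 A Small Verifier

**Theorem 2.** *For every $w\ge2$ and $K\ge1$ there is a $(K,\Lambda)$-verifier for which $\Lambda$, the number of states, and the time to list the transitions on a letter are all at most $(2wK)^{\mathrm{poly}(w)}$.*

*For matrices with at most $T$ steps, one can instead take $\Lambda=(2wKT)^{O(1)}$, with states and time at most $(2wKT)^{\mathrm{poly}(w)}$.*

*Proof.* We fix the constants in order. Take $\Delta$ from Lemma 8, and set
$$K_B=2K(4wK)^w,\qquad K_2=\Delta+K_B(1+4w^2K\Delta).$$
Take $a$ and $\Lambda_0$ from Lemma 9. Choose a moderate integer $1/\eta$ with $w\eta K_B\le\frac12$ and $2w^2\eta\Lambda_0\le\frac12$. Finally, take $\xi$ from Lemma 10.

*Construction.* While reading $A$, the automaton guesses matrices $\tilde V$ and $\tilde B$. Their entries lie in $\eta\mathbb Z$ and are bounded by $4K$ and $4wK$, respectively. The matrix $\tilde B$ has the same steps and live intervals as $A$.

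Row $q$ of $\tilde V$ is guessed when column $q$ is born, and it may be nonzero only in columns live at that time. The run rejects if a column $p$ with $\tilde V_{qp}\ne0$ dies before $q$. Thus the current rows of $A\tilde V$ depend only on the live block of $\tilde V$. The automaton stores this block and checks, row by row, that
$$\|A\tilde V-\tilde B\|\le2w^2\eta.\tag{7}$$

It also forms the stretched matrix $D$ of $\tilde B$ as it goes. It stores the entries of the active rows in the live copies, and a symmetric *register* indexed by the active rows. At step $t$ it performs three operations:

1. It extends the register by the entries of $DD^{\mathsf T}-aI$ that involve the new rows.
2. It subtracts a guessed positive semidefinite matrix $\Sigma_t$ on the active rows, with entries in $\xi\mathbb Z\cap[-b,b]$.
3. It checks that every row whose activity ends is now zero in the register, and drops that row.

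It rejects if a register entry is outside $[-b,b]$ at the end of a step. A state and a guess each consist of $\mathrm{poly}(w)$ numbers from sets of moderate size. This gives the stated bounds on states and time.

*Soundness.* An accepting run proves that $DD^{\mathsf T}-aI=\sum_t\Sigma_t\succeq0$. Lemma 9 and (3) give $\rho(\tilde B)\le\Lambda_0$. By (7) and (F2), $\rho(A\tilde V)\le2\Lambda_0$. Since $\|\tilde V\|\le4wK$, fact (F3) gives
$$\rho(A)\le\Lambda:=8wK\Lambda_0 .$$

*Completeness.* Suppose that $\rho(A)\le K$. Round the matrices $V$ and $B$ of Lemma 8 toward zero. Each changes by at most $w\eta$ in norm, so (7) holds. The columns of $\tilde B$ still have at most $\Delta$ nonzero entries, and (F2) gives $\rho(\tilde B)\le K_B$. Hence $\rho(D)\le K_2$ by (4).

Lemmas 9 and 10 now supply the matrices $\Sigma_t$. After step $t$, the register is the restriction of $\sum_{t'>t}\Sigma_{t'}$ to the rows created so far. It vanishes on rows whose activity has ended. This sum and each $\Sigma_t$ lie between $0$ and $bI$ in the semidefinite order, so all entries stay in range. The run accepts.

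*Bounded length.* Add a step counter and fix $V=I$. We may then take $\Delta=wT$ and $K_B=2K$. The matrix $D$ has at most $2w^2T$ rows, so this number can replace both (5) and $\Phi$ throughout. The same choices now make $K_2$, $1/a$, $\Lambda_0$, $1/\eta$ and $1/\xi$ polynomial in $wKT$. ∎

### 6.5 Planning Guarantees

Let $|\mathcal S|$ be the size of the system, with its discrete states and clauses listed explicitly.

**Theorem 3.** *Under the assumptions of Section 3, the guarantees of Theorem 1 can be attained in each of the following ways.*

1. *For plans of any length, with*
$$O_d\!\left(\beta^{-1}\big(K+\sqrt{K/\varepsilon}\big)^m\log\frac{2LK}{\beta\varepsilon\delta}\right)$$
*samples from each $m$-dimensional manifold.*
2. *For plans of any length, in total time*
$$|\mathcal S|^{O(1)}\left(\frac{2wKR}{\beta\varepsilon}\log\frac{2L}{\delta}\right)^{\mathrm{poly}(w)} .$$
3. *Relative to robust plans of at most $T$ steps, with*
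$$O_d\!\left(\beta^{-1}(2wKT/\varepsilon)^{O(m)}\log\frac{2L}{\beta\delta}\right)$$
*samples from each $m$-dimensional manifold, in the time of part 2 with $KT$ in place of $K$.*

*Proof.* Use Lemma 5 for part 1 and the two verifiers of Theorem 2 for parts 2 and 3, each with $2\sqrt dK$ in place of $K$. The sample bounds follow from Theorem 1.

If the verifier has $n_V$ states, the search graph has at most $|Q|(2R/h^2+1)^wn_V$ nodes. For each clause there are at most $(2R/h^2+1)^w$ choices of values and at most $(\max_Mn_M)^{dw}$ choices of patches. Constructing the graph and running Dijkstra's algorithm gives the time bounds. ∎

**Corollary 1.** *If a $(K,\varepsilon)$-robust plan exists, then an exact plan exists with at most $|Q|(2wKR/\varepsilon)^{\mathrm{poly}(w)}$ steps.*

*Proof.* Fix samples that cover every manifold. The graph in part 2 then has an accepting path, and hence one with no repeated node. Apply Lemma 3. ∎

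**Corollary 2.** *Run CERTIFY independently with $K=1/\varepsilon=2^i$ and $\delta=\frac12$, for $i=1,2,\dots$, using part 1 or part 2. Suppose some plan has a Jacobian of full row rank and satisfies its tests on a neighborhood. Then a plan is certified with probability one. The least certified cost almost surely converges to at most the infimum of the costs of all such plans.*

*Proof.* Each such plan is $(2^i,2^{-i})$-robust for all large $i$. Almost surely the samples cover every manifold in infinitely many rounds. Apply the proof of Theorem 1 to those rounds. ∎

## 7 Lower Bounds

We now show that part 1 of Theorem 3 has the right dependence on $K$ and $\varepsilon$. The proof is a standard hidden-bump argument. Call a planner *sound* if, with probability one, it never reports that an infeasible problem has a plan.

**Theorem 4.** *For every $m\ge1$ there are positive constants $c,\beta,K_0$ such that the following holds for $K\ge K_0$, $0<\varepsilon\le1$ and $0<\delta\le\frac12$. There is a family of one-step problems satisfying the assumptions of Section 3, with $R=3$ and $w\le m+2$, whose equality constraints are an unknown $m$-dimensional manifold and a known hyperplane.*

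*A sound planner that succeeds with probability $1-\delta$ on the $(K,\varepsilon)$-robust members of this family needs a budget of at least*
$$c\,\big(K+\sqrt{K/\varepsilon}\big)^m\ln(1/\delta)$$
*calls to the manifold's sampler. It still needs $c(K+\sqrt{K/\varepsilon})^m$ calls if it is also given a membership test and a conditional sampler for every proper subset of the coordinates.*

*Proof.* For $x\in\mathbb R^m$, let $\bar x$ be the mean of its coordinates. The unknown manifold is
$$M_f=\{(x,y):y=\bar x+f(x)\}.$$
Fix a smooth function $\phi$ supported in the unit ball, with maximum $\phi(0)=1$, whose gradient is nonzero at some point where $\phi=\frac12$. The function $f$ is either zero or a bump
$$f_\zeta(x)=\kappa\tau^2\phi\big((x-\zeta)/\tau\big),\qquad0<\tau\le\tfrac14 .$$
Choose $\kappa=\kappa(m)\le1$ so that $\|D^2f\|_2\le1$ and $|\nabla f|_2\le1/(2m)$. The curvature assumption then holds. The center $\zeta$ ranges over at least $(3\tau)^{-m}$ points of $[-\frac12,\frac12]^m$ whose bumps have disjoint supports. The sampler draws $x$ uniformly from $[-5,5]^m$, which gives a coverage constant depending only on $m$.

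We use one of two known constraints.

*First case.* Require $y=\bar x+\kappa\tau^2/2$. This is infeasible for $f=0$. For a bump, it has a solution at which $|\nabla f|_2$ is a constant multiple of $\tau$. The two unnormalized normals differ by $(\nabla f,0)$ and have lengths between $1$ and $2$. Thus $\rho\le C_m/\tau$ for a constant $C_m$. Taking $\tau=C_m/K$ gives a $(K,1)$-robust plan.

*Second case.* Add a parameter $u$, require $y=\bar x+4u/K$, and test $u>0$. This is again infeasible for $f=0$. Take $\tau^2=8\varepsilon/(\kappa K)$. For a bump, the solution with $x=\zeta$ has $u=2\varepsilon$. Solving the linearized equations using only $y$ and $u$ gives $\rho\le K$, so this plan is $(K,\varepsilon)$-robust.

For large $K_0$, both values of $\tau$ are at most $\frac14$. Use the case with the smaller value, so that $1/\tau$ is at least a constant times $K+\sqrt{K/\varepsilon}$.

Couple the runs on $M_0$ and $M_{f_\zeta}$. They agree until a sample falls in the support of the bump. A sound planner reports no plan on $M_0$. With $n$ calls it therefore fails on $M_{f_\zeta}$ with probability at least $(1-\tau^m)^n\ge e^{-2n\tau^m}$. This proves the first bound.

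For the second, let each conditional sampler draw all but one of its output coordinates uniformly from $[-5,5]$, and solve for the last. The solution is unique because $y-\bar x-f(x)$ is strictly monotone in every coordinate. A call has the same answer on $M_0$ and $M_{f_\zeta}$ unless the point returned or tested in the run on $M_0$ lies over the support of that bump. Each call therefore exposes at most one center. Averaged over $\zeta$, the success probability after $n$ calls is at most $n(3\tau)^m$, and this must be at least $\frac12$. ∎

The bound on conditioning is also what makes termination possible. The following is the usual simulation of a two-counter machine (Minsky 1967).

**Proposition 2.** *It is undecidable whether a system has a plan. This holds even for width three and affine constraints, and even if every plan is $(K,\frac18)$-robust for some $K$.*

*Proof.* Take $R=2$, and store a counter with value $k$ as $x=2^{-k}$. An increment imposes $x'=x/2$. A decrement imposes $x'=2x$ and tests $x<\frac34$. The zero branch tests $x>\frac34$. The discrete state holds the program counter. A plan exists exactly when the machine halts. Every plan has clearance $\frac18$ and a triangular, invertible Jacobian. ∎

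## 8 Conclusion

Under curvature, coverage and margin assumptions, samples of the individual constraints suffice to certify well-conditioned plans, whatever cycles their equations form. The number of samples needed depends on the dimension of each constraint, the condition number and the clearance, and we determined this dependence up to a logarithm. Plan length has no further effect.

The search can be made finite as well. Bounded width localizes every obstruction to good conditioning, and a small automaton can then certify conditioning one step at a time. This gives a planner that is polynomial for a fixed number of variables and needs no bound on the horizon.

### 8.1 Future Work

The main open question is whether one planner can attain both the optimal sample bound and the running time of Theorem 3, part 2. A $(K,O(K))$-verifier with moderately many states would suffice.

Our constants are far too large for direct implementation. Lemma 3, however, applies to any candidate sketch, so it could serve as the acceptance test of a heuristic or lazy search.

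Finally, some feasible plans satisfy dependent equations for a structural reason, such as exactly undoing an earlier motion. Certifying them would require combining the present method with symbolic knowledge of those dependencies.
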